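# The Exact Generalization Rate of Non-Expansive Graph Neural Networks on Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points on a $d$-dimensional manifold can be classified by joining $n$ samples with a Gaussian kernel of width $\sigma$ and feeding their coordinates to a graph neural network (GNN) whose convolutions have norm at most one. Deberaldini Netto, Wang and Ruiz bound the generalization gap of this pipeline by $n^{-1/(d+4)}$ plus two further terms. We determine the worst-case gap over networks of all sizes. On every closed manifold of dimension $d\ge2$, and for a polynomial range of kernel widths, it has exact order $\sigma/\sqrt{\log n}$. At $\sigma=n^{-1/(d+4)}$, a bound that is uniform over architectures can therefore drop both further terms and gain a factor $\sqrt{\log n}$, and it can gain no more. The lower bound uses one-hop layers, and for random labels it holds for every near-minimizer of the training risk. The proof describes the attainable outputs through the graph Laplacians that commute with the given one, and then finds how short the edges of such a Laplacian can be.

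## I. Introduction

GNNs are usually applied to data that come with a graph. Deberaldini Netto, Wang and Ruiz [1] apply them to ordinary classification. They embed the data in $\mathbb R^F$, regard the embeddings as samples from a $d$-dimensional manifold, and build a Gaussian kernel graph on them. With $p$ training nodes and $q=n-p$ test nodes, their Theorem IV.4 states that, with probability $1-\delta$, an empirical risk minimizer has generalization gap

$$
O\Big(\frac1{i_c}+\Big(\frac{\log(1/\delta)}{n}\Big)^{1/(d+4)}+\frac{p-q}{pq}\cdot\text{loss}\Big). \tag{1}
$$

Here $i_c$ counts the frequencies passed by the filters. Their argument compares the GNN with its limit on the manifold, so the hidden constant depends on the architecture.

This pipeline has a property that the comparison does not use. The same embeddings serve as node features and as the source of the edge weights, so the input varies by only about $\sigma$ along a typical edge. Layers of norm at most one preserve this smoothness on average, however many there are. This suggests that a bound may hold for all architectures at once, and leads to the question:

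> *When the graph is built from the features, how much can a GNN with norm-one layers overfit?*

### A. Contributions

**The exact rate.** Over all depths, channel counts and filter orders, the largest gap is of order $\sigma/\sqrt{\log n}$, for every labeling (Theorems IV.4 and IV.5). The upper bound needs no low-pass assumption and covers every training algorithm.

**A description of the attainable outputs.** A signal can be approximated by such networks exactly when its norm, and its Dirichlet energy for every graph Laplacian commuting with the given one, are at most those of the input (Theorem IV.1).

**The length scale of commuting Laplacians.** The sampled graph has a commuting Laplacian with edges of typical length $\sigma/\sqrt{\log n}$. Outside a small set of nodes, it has none with substantially shorter edges (Propositions IV.2 and IV.3).

## II. Related work

**GNN generalization.** The bounds in [1]–[3] rest on convergence to a manifold limit. The exponent $1/(d+4)$ comes from spectral convergence estimates such as [4], where the kernel width is $n^{-1/(d+4)}$ up to logarithms. Keriven and Viegas [5] extend the convergence approach to latent position models. They also note that the optimal predictor ignores the graph when positions are observed. Transductive complexity bounds for GNNs appear in [6], [7]. We know of no earlier matching bounds for the setting of [1] that are uniform over architectures.

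**Dirichlet energy.** Contraction of graph signals with depth underlies the theory of oversmoothing [8], and Cai and Wang [9] express it through Dirichlet energy. The easy direction of Theorem IV.1 is their argument applied to commuting Laplacians. Generalization under an energy constraint is classical in Laplacian regularization [10]. In our proof, the energy of the given Laplacian alone would yield $O(\sigma)$, which is not sharp.

**Norm-constrained networks.** Goujon [11] and Murari, Furuya and Schönlieb [12] prove that perceptrons with weights of spectral norm at most one approximate all 1-Lipschitz maps. Our Lemma A.1 uses half-space projections and many small rotations, as [11] does, and a standard controllability argument [13]. Graph convolutions can increase the distance between two nodes, so a different description is needed for GNNs.

**Degrees and the Laplacian spectrum.** The influence of degrees on the upper spectrum of an unnormalized Laplacian was identified in [14]. We exploit their random fluctuations. The argument combines a low-rank commutator, as in the theory of displacement structure [15], with Hilbert's inequality [16] and a minimax step modeled on Nikishin's theorem [17].

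## III. Background

### A. Geometric graphs

Let $X\in\mathbb R^{n\times F}$ have rows $x_1,\dots,x_n$, and set

$$
r_{ab}=|x_a-x_b|,\quad w(x,y)=e^{-|x-y|^2/2\sigma^2},\quad K_{ab}=w(x_a,x_b),\quad D_a=\sum_bK_{ab}.
$$

With $D=\operatorname{diag}(D_a)$, the Laplacian is $L=D-K$. Self-loops cancel, so this is the Laplacian of [1]. We write $E_\lambda$ for its eigenprojections.

A *graph Laplacian* is a symmetric matrix $M$ with $M\mathbf 1=0$ and nonpositive off-diagonal entries. The energy of a signal $Z$ with rows $z_a$ is

$$
\mathcal E_M(Z)=\operatorname{tr}Z^\top MZ=\tfrac12\sum_{a\ne b}|M_{ab}|\,|z_a-z_b|^2. \tag{2}
$$

Let $\mathcal C(L)$ be the convex cone of graph Laplacians that commute with $L$.

### B. Non-expansive GNNs

A GNN starts from $X_0=X$ and computes

$$
X_\ell=\rho\Big(\sum_kL^kX_{\ell-1}W_{\ell k}\Big),
$$

with the activation $\rho$ omitted in the last layer. Each convolution has the form $Z\mapsto\sum_\lambda E_\lambda ZH(\lambda)$, where $H(\lambda)=\sum_k\lambda^kW_{\ell k}$.

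The GNN is *non-expansive* if $\rho$ is 1-Lipschitz with $\rho(0)=0$, and every convolution has operator norm at most one. The latter means that $\|H(\lambda)\|\le1$ on the spectrum of $L$. Depth, channel counts and filter orders are unrestricted.

A *one-hop ELU network* is a non-expansive GNN that uses only $k\in\{0,1\}$, with $\rho(t)=t$ for $t\ge0$ and $\rho(t)=e^t-1$ for $t<0$. Both $\rho$ and $\rho'$ are then 1-Lipschitz, as [1] requires.

### C. Graph semi-supervised learning

For a network $\Phi$ with output $Z$, labels $y_a$ and training set $\mathcal T$, define

$$
R_{\mathcal T}=\frac1p\sum_{a\in\mathcal T}|z_a-y_a|,\qquad R_{\mathcal T^c}=\frac1q\sum_{a\notin\mathcal T}|z_a-y_a|,\qquad GA(\Phi)=|R_{\mathcal T^c}-R_{\mathcal T}|.
$$

This is the mean $\ell_2$ loss of [1], averaged node by node as in its appendix. Some displays in [1] instead divide the Euclidean norm of the whole residual by $p$ or $q$. That normalization makes both risks $O(n^{-1/2})$ for every bounded predictor, and we do not use it.

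## IV. Generalization through commuting Laplacians

> **Setup.**
> - $\mathcal M\subset\mathbb R^F$ is a compact, connected, smooth submanifold without boundary, of dimension $d\ge2$. The $x_a$ are independent samples from its uniform measure $\mu$.
> - $n^{-\beta}\le\sigma\le n^{-1/(d+6)}$ for a fixed $\beta<1/(d+2)$. We write $\tau=\sigma/\sqrt{\log n}$.
> - Labels lie in a fixed finite set of unit vectors, such as one-hot vectors or $\pm1$. They may depend arbitrarily on the samples.
> - $\mathcal T$ is a uniformly random set of size $p$, independent of the samples and labels, and $\min(p,q)\ge\nu n$ for a fixed $\nu>0$.

Constants $c,C>0$ may change from line to line. They depend only on $\mathcal M$, $\beta$, $\nu$ and the number of classes. Throughout, $n$ is sufficiently large.

### A. Attainable outputs

**Theorem IV.1 (Commuting energies determine the outputs).** *Let $L$ be the Laplacian of any connected weighted graph. Every output $Z$ of a non-expansive GNN with input $X$ satisfies*

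$$
\|Z\|_{\rm F}\le\|X\|_{\rm F},\qquad \mathcal E_M(Z)\le\mathcal E_M(X)\quad\text{for all }M\in\mathcal C(L). \tag{3}
$$

*Conversely, if the rows of $X$ are distinct and nonzero, every $Z$ satisfying (3) is a limit of outputs of one-hop ELU networks.*

*Proof.* Each convolution is a contraction in the Frobenius norm and commutes with left multiplication by $M^{1/2}$. It therefore increases neither quantity in (3). By (2), the same holds for $\rho$.

For the converse, write $Z\rightsquigarrow Z'$ if $Z'$ is a limit of images of $Z$ under compositions of two kinds of maps: one-hop convolutions of norm at most one, and ELU applied to some of the columns. These maps are 1-Lipschitz, so the relation is transitive. By Lemma A.1, it suffices to prove $X\rightsquigarrow Z$. The lemma also shows that the relation depends only on the Gram matrices $ZZ^\top$ and $Z'Z'^\top$, and that it allows two moves between positive semidefinite matrices:

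- **(M1)** $G\rightsquigarrow G'$ if $E_\lambda(G-G')E_\lambda\succeq0$ for all $\lambda$.
- **(M2)** $G\rightsquigarrow G+t(e_ae_b^\top+e_be_a^\top)$ if $a\neq b$ and $0\le t\le\lambda_{\min}(G)$.

Fix $\epsilon\in(0,1)$. Lemma A.2 gives $G_0\succ0$ with

$$
XX^\top\rightsquigarrow G:=(1-\epsilon)XX^\top+G_0 .
$$

Put $G'=(1-\epsilon)ZZ^\top+G_0/2$.

Let $\mathcal A$ be the cone of symmetric $A$ with $E_\lambda AE_\lambda\succeq0$ for all $\lambda$. Let $\mathcal B$ be the cone of symmetric, entrywise nonnegative matrices with zero diagonal. The dual cone of $\mathcal A-\mathcal B$ consists of the positive semidefinite $M$ that commute with $L$ and have nonpositive off-diagonal entries. Such an $M$ preserves $\ker L$, so $M\mathbf 1=t\mathbf 1$ with $t\ge0$, and $M-tI\in\mathcal C(L)$. If $M\ne0$, then (3) gives

$$
\langle M,G-G'\rangle\ge\langle M,G_0\rangle/2>0 .
$$

By the separating hyperplane theorem, $G-G'=A-B$ for some $A\in\mathcal A$ and $B\in\mathcal B$.

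The segment from $G$ to $G'$ is uniformly positive definite. Divide it into $m$ equal steps. For large $m$, each step is achieved by subtracting $A/m$ with (M1) and then adding $B/m$, one pair of entries at a time, with (M2). Hence $G\rightsquigarrow G'$. Finally, (M1) gives $G'\rightsquigarrow(1-\epsilon)ZZ^\top$. Let $\epsilon\to0$. ∎

Since the input consists of coordinates, $\mathcal E_M(X)=\frac12\sum_{a\ne b}|M_{ab}|r_{ab}^2$. The strongest constraints in (3) thus come from the commuting Laplacians with the shortest edges.

### B. The length scale of commuting Laplacians

The Fourier transform of the Gaussian kernel stays above the sampling noise up to frequencies of order $1/\tau$. This lets a polynomial in $L$ sharpen the kernel to scale $\tau$. The difficulty is to keep every edge weight nonnegative.

**Proposition IV.2 (A short-range commuting Laplacian).** *Under Setup, with probability $1-o(1)$ there is $M\in\mathcal C(L)$ such that*

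$$
\mathcal E_M(X)\le Cn\tau^2,\qquad |M_{ab}|\ge\frac{c}{n\tau^d}\quad\text{whenever }0<r_{ab}\le c\tau .
$$

*Proof.* Let $D_*=\max_aD_a$ and $P=I-L/D_*$. The matrix $P$ is symmetric and stochastic, and it is positive semidefinite because $K$ is. On the event of Lemma B.1, Lemma B.2 approximates $D_*\psi(P)_{ab}$ by $\kappa_\psi(r_{ab}/\sigma)$, where

$$
\kappa_\psi(r)=(2\pi)^{-d/2}\int_{\mathbb R^d}\big(\psi(e^{-|\omega|^2/2})-\psi(0)\big)e^{ir\omega_1}\,d\omega. \tag{4}
$$

Let $\alpha$ be the exponent in that lemma. Take $m=\lfloor n^{c_0}\rfloor$, with $c_0>0$ so small that $m^3\le n$ and $m^{3\alpha}\sigma\le m^{-2d-4}$. Put $\Omega=\sqrt{\log m}$ and $R=m\sigma\log n$. Then $\tau\le\sigma/\Omega\le C\tau$.

*Sharpening.* Fix a smooth radial $\chi\ge0$ on $\mathbb R^d$, supported in the ball of radius $1/2$, with $\int\chi^2=1$. By Whitney's theorem on even functions, $\chi*\chi(\omega)=\phi(|\omega|^2)$ for a smooth $\phi:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. Set $\psi_0(t)=\phi(2\Omega^{-2}\log(1/t))$. Then

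$$
\kappa_{\psi_0}(r)=\Omega^d\zeta(\Omega r),
$$

where $\zeta$ is a positive multiple of the radial profile of $\hat\chi^2$. Thus $\zeta\ge0$, $\zeta(0)>0$, and $\zeta$ decays faster than any power.

The function $\psi_0(t)/t$ vanishes for $t\le m^{-1/2}$, so its $s$-th derivative is at most $C_sm^{(s+1)/2}$ on $[0,1]$. By Jackson's theorem, a polynomial of degree less than $m$ approximates it uniformly within $C_sm^{-s}m^{(s+1)/2}$. For $s=2d+10$ this is at most $m^{-d-4}$. Let $\psi(t)$ be $t$ times that polynomial. Then $|\psi|\le2$ on $[0,1]$ and $|\kappa_\psi-\kappa_{\psi_0}|\le m^{-d-4}$. Lemma B.2 gives

$$
\big|D_*\psi(P)_{ab}-\Omega^d\zeta(\Omega r_{ab}/\sigma)\big|\le m^{-d-3}\qquad(0<r_{ab}\le R), \tag{5}
$$

and $|\psi(P)_{ab}|\le n^{-5}$ for $r_{ab}>R$.

*Correcting the signs.* Let $J=\lceil(m\log n)^2\rceil\le m^3$. For the polynomial $t^J$, the kernel (4) is $J^{-d/2}e^{-r^2/2J}$. Lemma B.2, with degree bound $m^3$, gives $D_*(P^J)_{ab}\ge J^{-d/2}/2$ for $0<r_{ab}\le R$. Define

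$$
Q=\psi(P)+4J^{d/2}m^{-d-3}P^J+n^{-4}\mathbf 1\mathbf 1^\top .
$$

For $0<r_{ab}\le R$ we have $D_*Q_{ab}\ge\Omega^d\zeta(\Omega r_{ab}/\sigma)$, and for $r_{ab}>R$ we have $Q_{ab}\ge0$. Also, $Q$ commutes with $L$, and $Q\mathbf 1=t_0\mathbf 1$ for some $t_0$. Hence $M=t_0I-Q\in\mathcal C(L)$. Since $D_*\asymp n\sigma^d$, the lower bound on $|M_{ab}|$ follows.

*Energy.* We bound the contributions to $2\mathcal E_M(X)=\sum Q_{ab}r_{ab}^2$ using the ball counts of Lemma B.1.

- The main term in (5) contributes $O(n\sigma^2/\Omega^2)$, by summing over dyadic shells.
- The error in (5) contributes at most $Cn\,m^{-d-3}\,nR^{d+2}/D_*=O(n\sigma^2m^{-1}\log^{d+2}n)$.
- Since $I-P^J\preceq J(I-P)$, we have $\sum(P^J)_{ab}r_{ab}^2\le J\sum P_{ab}r_{ab}^2\le CJn\sigma^2$. The second term of $Q$ therefore also contributes $O(n\sigma^2m^{-1}\log^{d+2}n)$.
- The remaining terms contribute $O(n^{-2})$.

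The total is $O(n\tau^2)$. ∎

**Proposition IV.3 (No shorter range is possible).** *Under Setup, for every $\epsilon>0$ there is $C_\epsilon$ such that, with probability at least $1-\epsilon$, some set $S$ of at least $(1-\epsilon)n$ nodes satisfies*

$$
\tau^2\sum_{a\in S}M_{aa}\le C_\epsilon\,\mathcal E_M(X)\qquad\text{for all }M\in\mathcal C(L).
$$

*Proof.* Let $B=\sqrt{n\sigma^{d-2}}$ and $\gamma=B/(An\tau^{d-1})$, where $A\ge2$ is a constant. Call node $a$ *regular* if

$$
|D_a-D_b|\le ABr_{ab}\ \text{ for all }b,\qquad |D_a-D_b|\ge\gamma\ \text{ whenever }0<r_{ab}\le\tau. \tag{6}
$$

By Lemma C.2 and Markov's inequality, we can fix $A=A(\epsilon)$ so that, with probability at least $1-\epsilon$, all but $\epsilon n$ nodes are regular. We work on this event. For a small $\eta>0$ to be chosen, let

$$
\mathcal K=\{M\in\mathcal C(L):\mathcal E_M(X)\le\eta^2\tau^2n/2\}.
$$

*Step 1: a commuting random walk with short steps rarely moves.* Fix $M\in\mathcal K$ and put $\Pi=(I+M)^{-1}$. This matrix is symmetric and stochastic, commutes with $L$, and satisfies $I-\Pi\preceq M$. Thus $\sum\Pi_{ab}r_{ab}^2\le\eta^2\tau^2n$, and Cauchy–Schwarz gives

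$$
\sum_{a,b}\Pi_{ab}r_{ab}\le\eta\tau n. \tag{7}
$$

Let $V$ be the set of regular nodes with $\sum_b\Pi_{ab}r_{ab}\le\eta\tau/\epsilon$. It omits at most $2\epsilon n$ nodes.

Commutation with $L=D-K$ means that

$$
\Gamma:=D\Pi-\Pi D=K\Pi-\Pi K .
$$

Let $\Gamma_V$ be the principal submatrix on $V$. The first expression gives $\Gamma_{ab}=(D_a-D_b)\Pi_{ab}$. Bounding absolute row and column sums by (6), we obtain $\|\Gamma_V\|\le AB\eta\tau/\epsilon$. The second expression and Lemma C.1 show that at most $C\tau^{-d}$ singular values of $\Gamma_V$ exceed $4n^{-3}$. Its nuclear norm therefore satisfies

$$
\|\Gamma_V\|_*\le CAB\eta\tau^{1-d}/\epsilon+4n^{-2}.
$$

Partition $\mathbb R^F$ by a randomly shifted grid of cubes of diameter $\tau$. Nodes $a$ and $b$ are separated with probability at most $Fr_{ab}/\tau$. By (7), we can fix a shift for which the separated pairs have total $\Pi$-mass at most $F\eta n$.

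For distinct $a,b\in V$ in the same cube set $U_{ab}=1/(D_a-D_b)$, and set all other entries to zero. The Montgomery–Vaughan inequality [16] states that a matrix with zero diagonal and entries $1/(t_a-t_b)$ has norm at most $\pi/\gamma$ when the real numbers $t_a$ are $\gamma$-separated. By (6), it applies in each cube, so $\|U\|\le\pi/\gamma$. The $\Pi$-mass of these pairs is exactly

$$
\langle\Gamma_V,U\rangle\le\|\Gamma_V\|_*\|U\|\le CA^2\eta n/\epsilon+o(1).
$$

Pairs with an endpoint outside $V$ have mass at most $4\epsilon n$. For small enough $\eta=\eta(\epsilon)$, the total off-diagonal mass is therefore

$$
\operatorname{tr}(I-\Pi)\le5\epsilon n. \tag{8}
$$

*Step 2: most diagonal entries of $M$ are small.* Keeping only the edges at $a$ in the quadratic form of $M$ gives

$$
\frac1{\Pi_{aa}}=\min_{v:\,v_a=1}v^\top(I+M)v\ \ge\ 1+\sum_{b\ne a}\frac{|M_{ab}|}{1+|M_{ab}|}\ \ge\ 1+\frac{M_{aa}}{1+M_{aa}} .
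$$

So $M_{aa}\ge1$ implies $\Pi_{aa}\le2/3$. By (8), this happens for at most $15\epsilon n$ nodes.

*Step 3: one set works for all $M$.* Let $\mathcal U=\{u\in[0,1]^n:\sum u_a\ge(1-15\epsilon)n\}$. Step 2 gives

$$
\max_{M\in\mathcal K}\ \min_{u\in\mathcal U}\ \sum_au_aM_{aa}\le n .
$$

Both sets are convex and compact, since the samples are distinct. By the minimax theorem, a single $u$ achieves this bound for all $M\in\mathcal K$. The set $S=\{a:u_a\ge1/2\}$ has at least $(1-30\epsilon)n$ nodes. By homogeneity, $\tau^2\sum_{a\in S}M_{aa}\le4\eta^{-2}\mathcal E_M(X)$ on all of $\mathcal C(L)$. Replacing $\epsilon$ by $\epsilon/30$ finishes the proof. ∎

Random sampling is essential here. On a regular grid in the flat torus $(S^1)^d\subset\mathbb R^{2d}$, the nearest-neighbor Laplacian commutes with the Gaussian one and has edges of length $O(n^{-1/d})$. Proposition IV.3 fails for that graph, although it has the same manifold limit as a random sample.

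### C. Generalization

**Theorem IV.4 (A bound for all architectures).** *Under Setup, with probability $1-o(1)$, every non-expansive GNN satisfies*

$$
GA(\Phi)\le C\,\frac{\sigma}{\sqrt{\log n}} .
$$

*Proof.* Take $M$ and $c$ from Proposition IV.2. The Voronoi cells of a maximal $c\tau/2$-separated subset of $\mathcal M$ have diameter at most $c\tau$ and measure at least a constant times $\tau^d$. There are $O(\tau^{-d})$ of them. By Chernoff's bound, with probability $1-o(1)$ every cell $\mathcal Q$ contains $n_{\mathcal Q}\ge c'n\tau^d$ nodes.

For an output $Z$, let $\bar Z$ replace each row by the mean over its cell. Theorem IV.1 gives

$$
\|Z-\bar Z\|_{\rm F}^2=\sum_{\mathcal Q}\frac1{2n_{\mathcal Q}}\sum_{a,b\in\mathcal Q}|z_a-z_b|^2\le C\mathcal E_M(Z)\le Cn\tau^2. \tag{9}
$$

Let $l(Z)\in\mathbb R^n$ list the losses $|z_a-y_a|$, and let $s=\mathbf 1_{\mathcal T^c}/q-\mathbf 1_{\mathcal T}/p$. Then $GA(\Phi)=|\langle s,l(Z)\rangle|$ and $|s|^2=n/(pq)\le C/n$. By exchangeability,

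$$
\mathbb E\,ss^\top=\frac{|s|^2}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\frac C{n^2}I .
$$

The vector $l(\bar Z)$ has norm $O(\sqrt n)$. It lies in the space $\mathcal V$ of vectors that are constant on each class within each cell. This space has dimension $O(\tau^{-d})$ and depends on neither $\Phi$ nor $\mathcal T$. Since $|l(Z)-l(\bar Z)|\le\|Z-\bar Z\|_{\rm F}$, we obtain

$$
\sup_\Phi GA(\Phi)\le C\tau+C\sqrt n\,|\operatorname{proj}_{\mathcal V}s| .
$$

The last term has mean square $O(1/(n\tau^d))$, which is $o(\tau^2)$ because $\beta<1/(d+2)$. Markov's inequality completes the proof. ∎

The proof applies to any Lipschitz loss. The bound also covers weights learned on growing graphs as in [1], provided they are non-expansive on the final graph.

**Theorem IV.5 (A matching lower bound).** *Under Setup, for every $\delta>0$ there is $c_\delta>0$ such that each of the following holds with probability at least $1-\delta$.*

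1. *Whatever the labels are, some one-hop ELU network has $GA(\Phi)\ge c_\delta\,\sigma/\sqrt{\log n}$.*
2. *Let the labels be independent uniform signs, independent of $X$. Suppose an algorithm sees $X$, $\mathcal T$ and the training labels, and returns a non-expansive GNN $\hat\Phi$. Suppose its training risk exceeds the infimum over one-hop ELU networks by at most $c_\delta\tau$. Then $GA(\hat\Phi)\ge c_\delta\,\sigma/\sqrt{\log n}$.*

*Proof.* Apply Proposition IV.3 with $\epsilon=\min(\delta/2,\nu/10)$, and put $\theta=\tau/\sqrt{2C_\epsilon}$. Set $z_a=\theta y_a$ on $S\cap\mathcal T$ and $z_a=0$ elsewhere. By (2), every $M\in\mathcal C(L)$ satisfies

$$
\mathcal E_M(Z)\le2\sum_aM_{aa}|z_a|^2\le2\theta^2\sum_{a\in S}M_{aa}\le\mathcal E_M(X).
$$

With probability $1-o(1)$, we also have $\|Z\|_{\rm F}^2\le n\theta^2\le\|X\|_{\rm F}^2$, and the rows of $X$ are distinct and nonzero. By Theorem IV.1, $Z$ is a limit of outputs of one-hop ELU networks. Its test risk is $1$. Its training risk is at most $1-0.9\theta$, because $S$ omits at most $p/10$ nodes. Taking $c_\delta\tau=0.3\theta$ proves part 1.

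In part 2, the same $Z$ shows that the algorithm's training risk is at most $1-0.6\theta$. Its output $\hat z$ is independent of the test labels given $X$ and $\mathcal T$, and $|\hat z|^2\le\|X\|_{\rm F}^2\le Cn$. Since $|\hat z_a-y_a|\ge1-y_a\hat z_a$,

$$
R_{\mathcal T^c}\ge1-\frac1q\sum_{a\notin\mathcal T}y_a\hat z_a .
$$

The subtracted term has mean zero and variance $O(1/n)=o(\theta^2)$. So $R_{\mathcal T^c}\ge1-0.3\theta$ with probability $1-o(1)$. ∎

Both theorems persist if the last layer has an activation, as in [1], because ELU changes the signal $Z$ above by $O(\theta^2)$ per node. The labels in part 2 can also be sampled from a function on $\mathcal M$. Assign independent signs to cells of diameter $n^{-2}$; with probability $1-o(1)$, no two samples share a cell.

The networks in the lower bound are compatible with the low-pass assumption of [1]. Only the response on the spectrum of $L$ matters, so the cutoff can be placed just above that spectrum. When $L$ is scaled to approximate the Laplace–Beltrami operator, this cutoff has order $\sigma^{-2}$. Weyl's law then gives $1/i_c\asymp\sigma^d=o(\tau)$. The last term of (1) is $O(1/n)$, so the lower bound concerns the middle term.

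**Corollary IV.6 (The rate at $\sigma=n^{-1/(d+4)}$).** *For this kernel width, in probability,*

$$
\sup_{\Phi\text{ non-expansive}}GA(\Phi)\asymp\frac{n^{-1/(d+4)}}{\sqrt{\log n}} .
$$

*Over non-expansive networks that ignore the graph, the supremum is $O(n^{-1/(d+2)})$ in probability.*

*Proof.* The first claim combines the two theorems. A network that ignores the graph is a 1-Lipschitz function of $x_a$. For cells of diameter $h$, we may therefore replace (9) by $\|Z-\bar Z\|_{\rm F}^2\le nh^2$. The proof of Theorem IV.4 then gives $O(h+(nh^d)^{-1/2})$. Take $h=n^{-1/(d+2)}$. ∎

The second claim is a routine bound for Lipschitz classes and is included for comparison. Under the same norm constraint, adding the graph increases the worst-case gap by a power of $n$.

## V. Conclusions

When coordinates supply both the graph and the input, non-expansive GNNs have worst-case generalization gap of order $\sigma/\sqrt{\log n}$. This is the shortest length scale of a graph Laplacian commuting with the sampled one.

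The lower bound has limitations. It lets the network grow with $n$, and we do not estimate the size required. Some growth is necessary, since parameter counting gives $n^{-1/2}$ up to logarithms for a fixed architecture. It also uses the whole spectrum, so it says nothing about filters with a small fixed cutoff. As a worst-case statement, it does not conflict with the small gaps measured in [1]. Lower bounds for odd activations such as $\tanh$, for curves and for nonuniform sampling remain open.

## Appendix A. Auxiliary results for Theorem IV.1

**Lemma A.1.** *If $X\rightsquigarrow Z$, then $Z$ is a limit of outputs of one-hop ELU networks with input $X$. The relation depends only on Gram matrices and allows (M1) and (M2).*

*Proof.* By inserting identity maps, we may assume that the two kinds of maps alternate, beginning and ending with a convolution. To let a column $z$ bypass an activation, replace it by $N$ copies of $z/\sqrt N$, apply $\rho$, and add the copies with weights $1/\sqrt N$. The result $\sqrt N\rho(z/\sqrt N)$ tends to $z$. Copying and adding have norm one and can be absorbed into the adjacent convolutions. This proves the first claim.

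*Move (M1).* Let $A,B$ be skew-symmetric $N\times N$ matrices, with $N\ge3$. For a suitable $C$, the one-hop response

$$
\frac{I+(A+\lambda B)/m}{1+C/m^2}
$$

has norm at most one on the spectrum of $L$. Its $m$-th power tends to $e^{A+\lambda B}$.

Consider the closed subgroup of $\prod_\lambda SO(N)$ generated by these limits, where $\lambda$ runs over the distinct eigenvalues. Its Lie algebra contains $(A)_\lambda$ and $(\lambda B)_\lambda$. Commutators span $\mathfrak{so}(N)$, so by induction it contains $(\lambda^jA)_\lambda$ for all $j$ and $A$. By polynomial interpolation it is the full Lie algebra. The subgroup is therefore the whole product.

Every contraction is a corner block of a matrix in $SO(N)$ for large $N$. Appending zero columns and deleting columns are allowed maps. Hence $Z\rightsquigarrow\sum_\lambda E_\lambda ZH_\lambda$ for arbitrary contractions $H_\lambda$.

If $E_\lambda Z'Z'^\top E_\lambda\preceq E_\lambda ZZ^\top E_\lambda$, then $E_\lambda Z'=E_\lambda ZH_\lambda$ for a contraction $H_\lambda$, by Douglas's factorization lemma. This gives (M1). In particular, signals with equal Gram matrices reach each other.

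*Move (M2).* We first show that any column $z$ can be replaced by its entrywise absolute value. Append a zero column and view the pairs $(z_a,0)$ as points of a plane. Iterates of ELU converge to $\max(t,0)$. By combining them with rotations, we can therefore project onto any half-plane whose boundary contains the origin.

For $j=1,\dots,m$, project onto the half-plane of angles $[-j\pi/m,\ \pi-j\pi/m]$. The positive axis stays fixed. The negative axis is carried onto the positive axis and shrunk by the factor $\cos^m(\pi/m)$, which tends to one.

Now let $z=\sqrt{t/2}\,(e_a-e_b)$. Since $G-zz^\top\succeq0$, some signal with Gram matrix $G$ has $z$ as a column. Taking the absolute value of that column adds $t(e_ae_b^\top+e_be_a^\top)$ to $G$. ∎

**Lemma A.2.** *If the rows of $X$ are distinct and nonzero and $0<\epsilon<1$, then $XX^\top\rightsquigarrow(1-\epsilon)XX^\top+G_0$ for some $G_0\succ0$.*

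*Proof.* Suppose $\sum_ac_a\rho(x_a\cdot v)=0$ for all small $v$. Choose $v$ so that the numbers $t_a=x_a\cdot v$ are distinct and nonzero. For small $s>0$,

$$
s\sum_{t_a>0}c_at_a+\sum_{t_a<0}c_a(e^{st_a}-1)=0 .
$$

The functions $1$, $s$ and $e^{st_a}$ are linearly independent, so $c_a=0$ whenever $t_a<0$. Using $-v$ handles the other indices.

Thus the vectors $\rho(Xv)$, with $v$ in any neighborhood of zero, span $\mathbb R^n$. Choose $W\in\mathbb R^{F\times n}$ with $\|W\|^2\le\epsilon$ and $\rho(XW)$ invertible. The matrix $[\sqrt{1-\epsilon}\,I,\ W]$ is a contraction, so $X\rightsquigarrow[\sqrt{1-\epsilon}\,X,\ \rho(XW)]$. ∎

## Appendix B. Auxiliary results for Proposition IV.2

Near each $x\in\mathcal M$ we use the chart $y=x+u+\varphi(u)$, where $u\in T_x\mathcal M$ and $\varphi(u)$ is normal. Uniformly in $x$, the derivatives of $\varphi$ are bounded, $|\varphi(u)|=O(|u|^2)$, and the Jacobian is $1+O(|u|^2)$. By compactness, the normal part of $y-x$ is $O(|y-x|^2)$ for all $y\in\mathcal M$, and the tangent projection is Lipschitz in $x$.

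**Lemma B.1.** *Let $N=n(2\pi\sigma^2)^{d/2}/\operatorname{vol}\mathcal M$. With probability $1-o(1)$, the following hold for every node $a$.*

1. *For all $r\ge\tau$, at most $Cnr^d$ nodes lie within distance $r$ of $x_a$.*
2. *For all $\omega\in\mathbb R^F$ with $|\omega|\le\log n$, writing $\omega_a$ for its projection onto $T_{x_a}\mathcal M$,*

$$
\frac1N\sum_bK_{ab}\,e^{i\omega\cdot(x_b-x_a)/\sigma}=e^{-|\omega_a|^2/2}+O(\sigma\log n).
$$

*Proof.* Part 1 is Chernoff's bound at dyadic radii.

For part 2, condition on $x_a$ and compute the mean in the chart at $x_a$. Points outside the chart are negligible, and the term $b=a$ contributes $1/N=O(\sigma)$. Replacing $\varphi$ by zero and the Jacobian by one changes the integrand by at most

$$
Ce^{-|u|^2/2\sigma^2}\big(|u|^2+|u|^4/\sigma^2+|\omega||u|^2/\sigma\big).
$$

This gives the stated value for the mean.

The summands are bounded by one and have total variance $O(N)$. By Bernstein's inequality, a deviation of $\sigma N$ has probability at most $4e^{-cN\sigma^2}$, and $N\sigma^2$ is at least a positive power of $n$. The sum is $n$-Lipschitz in $\omega$, so a union bound over $a$ and an $n^{-2}$-net of frequencies finishes the proof. ∎

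**Lemma B.2.** *There is $\alpha=\alpha(d)$ such that the following holds on the event of Lemma B.1. Let $\log n\le m\le n$ and $R=m\sigma\log n$. Let $\psi$ be a polynomial of degree at most $m$ with $|\psi|\le2$ on $[0,1]$. Then*

$$
|\psi(P)_{ab}|\le n^{-5}\quad(r_{ab}>R),\qquad |D_*\psi(P)_{ab}-\kappa_\psi(r_{ab}/\sigma)|\le m^\alpha\sigma\quad(0<r_{ab}\le R).
$$

*Proof.* Exponents written $O(1)$ depend only on $d$. Write $P=\Delta+K/D_*$ with $\Delta$ diagonal. Lemma B.1 at $\omega=0$ gives $D_*=N(1+O(\sigma\log n))$ and $0\le\Delta_b\le C\sigma\log n$.

For $t\in[0,1]$, let $\psi^{[t]}(s)=(\psi(s)-\psi(t))/(s-t)$. Markov's polynomial inequality on $[0,1]$ states that $\|\psi'\|_\infty\le2m^2\|\psi\|_\infty$. It gives

$$
\|\psi^{[t]}\|_\infty\le4m^2,\qquad\|\psi^{[t]}-\psi^{[0]}\|_\infty\le8m^4t. \tag{10}
$$

*Distant pairs.* Obtain $P'$ from $P$ by deleting the entries with $r_{ab}>\sigma\log n$. Then $\|P-P'\|_{\rm F}\le ne^{-(\log n)^2/2}$, and $\psi(P')_{ab}=0$ for $r_{ab}>R$. Both spectra lie in $[-m^{-2},1+m^{-2}]$. On this interval $|\psi'|\le Cm^2$, by Taylor expansion and repeated use of Markov's inequality. Functions of symmetric matrices keep their Lipschitz constant in the Frobenius norm. Hence $\|\psi(P)-\psi(P')\|_{\rm F}\le n^{-5}$, which proves the first claim.

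*Row sums.* Put $\xi=\psi^{[\Delta_b]}$. Since $(P-\Delta_bI)e_b=Ke_b/D_*$,

$$
\psi(P)e_b=\psi(\Delta_b)e_b+\xi(P)Ke_b/D_* . \tag{11}
$$

The last vector has Euclidean norm at most $4m^2/\sqrt{D_*}$, because $|Ke_b|^2\le D_*$. At most $m^{O(1)}D_*$ nodes lie within $R$ of $x_b$. Cauchy–Schwarz and the first claim show that the absolute column sums of $\psi(P)$ are at most $m^{O(1)}$. By symmetry, so are the row sums.

Fix $a\neq b$ with $r_{ab}\le R$. Call a vector *negligible* if its entries are $O(1)$ everywhere and at most $m^{O(1)}\sigma$ in modulus on the nodes within $2R$ of $x_b$. The two estimates just proved, applied after rescaling, give the following fact.

$(*)$ If $v$ is negligible and $g$ is a polynomial of degree at most $m$ with $\|g\|_\infty\le m^{O(1)}$, then $|(g(P)v)_a|\le m^{O(1)}\sigma$.

*Plane waves.* For $\omega\in T_{x_b}\mathcal M$, let $f_\omega(j)=e^{i\omega\cdot(x_j-x_b)/\sigma}$ and $t_\omega=e^{-|\omega|^2/2}$. Within $2R$ of $x_b$ we have $|\omega|^2-|\omega_j|^2=O(R^2|\omega|^2)$. By Lemma B.1, the vector $(P-t_\omega I)f_\omega$ is therefore negligible when $|\omega|\le\log n$. Applying $(*)$ with $g=\xi^{[t_\omega]}$ gives

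$$
(\xi(P)f_\omega)_a=\xi(t_\omega)f_\omega(a)+O(m^{O(1)}\sigma). \tag{12}
$$

Now let $\omega$ be a standard Gaussian vector in $T_{x_b}\mathcal M$. Then $\mathbb Ef_\omega(j)=e^{-|u_j|^2/2\sigma^2}$, where $u_j$ is the tangential part of $x_j-x_b$. Within $2R$ of $x_b$ this differs from $K_{jb}$ by $O(R^2/\sigma)$, so $Ke_b-\mathbb Ef_\omega$ is negligible. The event $|\omega|>\log n$ has probability smaller than any power of $n$. Combining (10)–(12) with $(*)$ yields

$$
D_*\psi(P)_{ab}=(\xi(P)Ke_b)_a=\mathbb E\big[\psi^{[0]}(t_\omega)f_\omega(a)\big]+O(m^{O(1)}\sigma).
$$

The expectation equals $\kappa_\psi(|u_a|/\sigma)$. Finally, $\kappa_\psi$ is $4m^2$-Lipschitz and $r_{ab}-|u_a|=O(R^2)$. ∎

## Appendix C. Auxiliary results for Proposition IV.3

**Lemma C.1.** *The matrix $K$ is within $2n^{-3}$, in operator norm, of a matrix of rank at most $C\tau^{-d}$.*

*Proof.* Put $h=\sigma\sqrt{\log n}$. Partition $\mathcal M$ into $O(h^{-d})$ pieces, each within distance $h$ of a center $z\in\mathcal M$. On a piece, replace the chart $y(u)$ at $z$ by its Taylor polynomial $\tilde y(u)$. Since $\sigma\le n^{-1/(d+6)}$, a fixed degree ensures $|y-\tilde y|\le\sigma n^{-4}$. This changes $w(x,y)$ by at most $n^{-4}$.

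If $|x-z|>5h$, then $w(x,y)\le n^{-8}$, and we approximate it by zero. Otherwise $t=|x-\tilde y(u)|^2/2\sigma^2\le25\log n$. The first $m=\lceil200\log n\rceil$ terms of the series for $e^{-t}$ then have error at most $(et/m)^m\le n^{-4}$.

In both cases $w(x,y(u))$ is within $2n^{-4}$ of a polynomial of degree $O(\log n)$ in the $d$ variables $u$. The columns belonging to one piece are thus approximated entrywise by a matrix of rank $O(\log^dn)$. The total rank is $O(h^{-d}\log^dn)=O(\tau^{-d})$. ∎

**Lemma C.2.** *For fixed $A\ge2$, each node violates (6) with probability at most $C/A+o(1)$.*

*Proof.* *First condition.* Let $f(x)=\sum_{j\ne a}w(x,x_j)$, which is independent of $x_a$. In the chart at $x$, the tangential gradient of $w(x,y)$ with respect to $x$ is $\sigma^{-2}u\,w(x,y)$. The leading term of $\varphi$ is quadratic. Under $u\mapsto-u$, the product of $w$ and the Jacobian therefore changes by at most

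$$
C\big(|u|^3+|u|^5/\sigma^2\big)e^{-|u|^2/2\sigma^2}.
$$

It follows that $|\mathbb E\nabla f(x)|\le Cn\sigma^{d+2}\le CB$, where the last step uses $\sigma\le n^{-1/(d+6)}$. Also $\int|\nabla_xw|^s\,d\mu(y)\le C\sigma^{d-s}$ for $s\in\{2,2d\}$. Rosenthal's inequality gives

$$
\mathbb E|\nabla f(x)|^{2d}\le C\big(B^{2d}+n\sigma^{-d}\big)\le CB^{2d}.
$$

Let $\Lambda(x)=\sup_{y\in\mathcal M\setminus\{x\}}|f(x)-f(y)|/|x-y|$. By Morrey's inequality, $\Lambda^{2d}$ is at most a constant times the Hardy–Littlewood maximal function of $|\nabla f|^{2d}$. The weak-type maximal inequality gives

$$
\mu\{\Lambda>t\}\le Ct^{-2d}\int|\nabla f|^{2d}\,d\mu .
$$

Hence $\Lambda(x_a)>AB/2$ with probability at most $CA^{-2d}$. Since $|D_a-D_b|\le(\Lambda(x_a)+1/\sigma)r_{ab}$ and $1/\sigma\le B$, the first condition holds outside this event.

*Second condition.* Condition on $x_a$ and $x_b$, with $v=x_b-x_a$ and $0<t=|v|\le\tau$. The terms $j=a,b$ cancel in the difference of degrees, so

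$$
D_a-D_b=\sum_{j\ne a,b}g(x_j),\qquad g(y)=w(x_a,y)-w(x_b,y).
$$

Let $\mathcal O$ be the patch $|u|\le\sigma/4$ in the chart at $x_a$, with the $u_1$-axis along the tangential part of $v$. On this patch, $\partial y/\partial u_1=v/t+O(\sigma)$. With $w_0(z)=e^{-|z|^2/2\sigma^2}$, the ambient gradient of $g$ is

$$
\nabla g(y)=\int_0^1\nabla^2w_0(y-x_a-sv)\,v\,ds,\qquad\nabla^2w_0(z)=\frac{w_0(z)}{\sigma^2}\Big(\frac{zz^\top}{\sigma^2}-I\Big).
$$

All arguments satisfy $|z|\le\sigma/2$, so $\partial g/\partial u_1\le-t/(2\sigma^2)$ on $\mathcal O$. Given $x_j\in\mathcal O$, its coordinate $u$ has density $O(\sigma^{-d})$. Integrating along lines parallel to the $u_1$-axis shows that $g(x_j)$ then has density at most $C\sigma/t$.

Except with probability $e^{-cn\sigma^d}$, at least $cn\sigma^d$ of the other samples fall in $\mathcal O$. Condition on which samples do, and on the positions of the rest. We use the following result of Rogozin and Ball [18, Theorem 1.2]: a sum of $k$ independent real variables with densities at most $\varrho$ has density at most $\sqrt2\,\varrho/\sqrt k$. It gives

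$$
\mathbb P\big(|D_a-D_b|<\gamma\mid x_a,x_b\big)\le\frac{C\gamma}{Bt}+e^{-cn\sigma^d}.
$$

Since $d\ge2$, we have $\mathbb E\big[r_{ab}^{-1}\mathbf 1\{r_{ab}\le\tau\}\big]\le C\tau^{d-1}$. A union bound over $b$ shows that the second condition fails with probability at most $Cn\gamma\tau^{d-1}/B+o(1)=C/A+o(1)$. ∎
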